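# When Does Twisted Subspace Clustering Cluster? A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf, Dong, and Xin (2016) cluster points on a union of subspaces, each point seen through its own linear map, by fitting every point with a nonnegative combination of $m$ learned covariance matrices. Nothing in their cost function forces a point to choose just one of these matrices. So when does minimizing it produce a clustering? We answer this for every subspace arrangement in the zero-noise limit. Given enough points, the global minimizers are correct for almost all data if and only if two conditions hold: the $m$ subspaces cannot be obtained as sums from any other list of $m$ subspaces, and the largest dimension is at most twice the smallest. For three or more generic $r$-dimensional subspaces of $\mathbb R^d$, this means exactly $r<2d/3$. Below this threshold, $r+1$ measurements per point and $O(mrd)$ points per cluster suffice. Once $3r\ge 2d+2$, the global minimizers miss the true subspaces for almost all data, at every sample size. We also show that the order $mrd$ cannot be improved for general arrangements.

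## 1 Introduction

Subspace clustering models data by several linear subspaces and asks which one generated each point. Many formulations impose this choice as a constraint. The Bayesian model of Wipf et al. (2016) lets each point draw on all components at once, and relies on the marginal likelihood to switch off all but one. This gives simple EM updates that accommodate a different measurement matrix, or twist, for each point. It also leaves the model free to describe the data by something other than clusters.

### 1.1 Problem Description

Let $S_1,\dots,S_m$ be distinct nonzero subspaces of $\mathbb R^d$ with dimensions $d_k$. Cluster $k$ consists of $n_k\ge1$ points of $S_k$. Point $x_j$ has label $k(j)$, and we write $t_j=d_{k(j)}$. We observe $A_j\in\mathbb R^{p_j\times d}$ and $y_j=A_jx_j$, where $t_j<p_j\le d$.

Given positive semidefinite matrices $\Gamma_1,\dots,\Gamma_m$ and weights $w_{ij}\ge0$, put
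$$\Psi_j=\sum_i w_{ij}\Gamma_i,\qquad \Sigma_j=\lambda I+A_j\Psi_jA_j^\top,\qquad q_j=y_j^\top\Sigma_j^{-1}y_j .$$
The cost function is
$$\mathcal L_\lambda(\{\Gamma_i\},W)=\sum_j\big(q_j+\log|\Sigma_j|\big),\tag{1}$$
and $x_j$ is estimated by $\hat x_j=\Psi_jA_j^\top\Sigma_j^{-1}y_j$.

Following Wipf et al., a solution is *subspace optimal* if, after relabeling, each $\Gamma_k$ has range $S_k$ and $w_{ij}>0$ exactly when $i=k(j)$. We ask for which arrangements the global minimizers of (1) become subspace optimal as $\lambda\to0$.

To see what can go wrong, take the three coordinate planes of $\mathbb R^3$ with $A_j=I$. The three components can be isotropic on the three planes. They can also sit on the three *axes*, with each point using two of them. For a point at angle $\varphi$ within its plane, the second choice is cheaper in the limit by $-\log\sin^2 2\varphi$. On isotropic data the average saving is $2\log 2$ per point.

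### 1.2 Existing Guarantees

The usual analysis of such costs compares coefficients of $\log\lambda$, which count dimensions (Wipf et al., 2011). On these grounds Wipf et al. (2016) associate the global minima of (1) with those of a combinatorial rank objective. They state a guarantee for minimizers when every $d_k=1$. For larger dimensions they assert only that certain non-increasing paths exist. Xin & Wipf (2015) treat a single subspace. With one component and no twist, the zero-noise cost is that of Tyler's estimator, whose recovery threshold is known (Zhang, 2016; Lerman & Zhang, 2026). We know of no earlier description of the global minimizers for several subspaces of dimension above one.

Other results on global optima concern objectives with hard assignments built in (Lerman & Zhang, 2011; Liu et al., 2026). Identifiability is also well understood. With full observations, $d_k+1$ random points per subspace determine the segmentation (Zhang & Xia, 2019). With missing entries, $O(rd)$ suitably observed points per generic $r$-dimensional subspace suffice (Pimentel-Alarcón & Nowak, 2016).

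These results do not settle our question, for two reasons. First, components can be added, so (1) is also a dictionary learning objective. The view of a dictionary as a spanning set for an arrangement, with atoms found in intersections, comes from that literature (Georgiev et al., 2005; Sitharam et al., 2014; Cohen & Gillis, 2019). Second, the parameters can degenerate as $\lambda\to0$. We will see that this changes the answer, so comparing fixed parameters is not enough.

### 1.3 Overview of Contributions

Section 2 sets up the limit, Section 3 states the results, and Sections 4 and 5 prove them. Our contributions are as follows:

- We give a necessary and sufficient condition on an arbitrary arrangement for (1) to recover the subspaces, labels and latent points from almost all data.
- We evaluate this condition for generic arrangements of equal dimension and find a sharp threshold at $r=2d/3$.
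- We determine the worst-case number of points needed per cluster up to a constant factor.

## 2 Model Description

Rescaling the rows of $W$, we may assume $\operatorname{tr}\Gamma_i=1$. A *minimizing sequence* consists of values $\lambda\to0$ and parameters with $\mathcal L_\lambda-\inf\mathcal L_\lambda\to0$. This covers exact minimizers whenever they exist.

The cost *succeeds* on a data set if every minimizing sequence is bounded and all its limit points are subspace optimal. It *fails* if no minimizing sequence has a subspace optimal limit point. A data set is a point of $\prod_j(\mathbb R^{p_j\times d}\times S_{k(j)})$, and "almost all" refers to Lebesgue measure on this space.

We measure the cost through the *excess*
$$e_j=q_j+\log|\Sigma_j|-(p_j-t_j)\log\lambda,\qquad \mathcal E=\sum_je_j .$$
It has the same minimizers as (1). It stays bounded at any fixed subspace optimal solution, provided each $A_j$ is injective on $S_{k(j)}$.

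A *generating family* is a list of $m$ subspaces $U_1,\dots,U_m$ such that each $S_k$ is the sum of those $U_i$ that it contains. The arrangement is **rigid** if its only generating families are the permutations of $S_1,\dots,S_m$. In a rigid arrangement no subspace contains another, since the larger could be replaced by a complement of the smaller within it.

Throughout, $r=\max_kd_k$ and $b=\min_kd_k$. We write $P_U$ for the orthogonal projector onto $U$, and $P_k=P_{S_k}$.

## 3 Cost Function Analysis

**Theorem 1.**

*(a) Suppose that the arrangement is rigid, that $r\le2b$, and that $n_k\ge5m(r+1)d$ for all $k$. Then the cost succeeds for almost all data. Moreover, any sequence with $\lambda\to0$ and $\mathcal L_\lambda\le\inf\mathcal L_\lambda+O(1)$ eventually satisfies, after relabeling,*
$$w_{k(j)j}=\Theta(1),\qquad w_{ij}=O(\lambda)\ \ (i\ne k(j)),\qquad \|\hat x_j-x_j\|=O(\sqrt\lambda).$$

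*(b) Suppose that the arrangement is not rigid, or that $r>2b$. Then for any sizes $n_k\ge d_k$, the cost fails on a nonempty open set of data.*

*(c) If $r\ge2b+2$, the cost fails for almost all data, whatever the cluster sizes.*

Part (a) needs only one more measurement per point than the dimension of its subspace. It makes no assumption on angles or conditioning.

The factor two has a simple source. A component of rank $b$ can store a foreign point in an extra eigenvalue of size $\lambda$, at bounded cost to its own cluster. The foreign point then uses that component with weight $1/\lambda$. It pays twice for each of the $b$ inflated directions and once for itself, which is a saving if its own subspace has dimension above $2b+1$. Thus even a line together with a four-dimensional subspace defeats (1).

This effect and the failure of rigidity combine to give a sharp transition.

**Theorem 2.** *Let $m\ge3$, and let $S_1,\dots,S_m$ be generic subspaces of common dimension $r<d$.*

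*(a) If $3r<2d$, the arrangement is rigid, so Theorem 1(a) applies.*

*(b) If $3r\ge2d$, it is not rigid, so Theorem 1(b) applies.*

*(c) If $3r\ge2d+2$, the cost fails whenever the points are nonzero and each $A_j$ is injective on every $S_k$. In fact, no limit point of the matrices $\{\Gamma_i\}$ along a minimizing sequence has the true subspaces as its ranges.*

Theorems 1 and 2 also hold, with the same proofs, when every $A_j=I$ and only the points vary. The fully observed experiment of Wipf et al. (2016, Section 5.1) has $m=3$, $r=20$ and $d=25$, and so falls under Theorem 2(c). The good performance reported there therefore cannot be explained by global optimality in the zero-noise limit.

For a non-rigid arrangement, failure is not confined to unusual data or to a single point. It can occur by a margin linear in the sample size.

**Proposition 1.** *For every non-rigid arrangement there are covariances $C_k$ with ranges $S_k$, and a constant $\eta>0$, with the following property. Draw $n_0$ independent points from each $\mathcal N(0,C_k)$, and let each $A_j$ be injective on $S_{k(j)}$. Almost surely, for all large $n_0$, the cost fails, and some fixed solution beats every subspace optimal one by at least $\eta n_0$ as $\lambda\to0$.*

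Finally, the sample size in Theorem 1(a) has the right order, including the factor $m$.

**Theorem 3.** *Let $m\ge5$, $r\ge4$, $d\ge2r$ and $p_j=r+1$. There is a rigid arrangement of $m$ subspaces of dimension $r$ for which the cost fails for almost all data with $n_0$ points per cluster, whenever*
$$2n_0<\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac{(r-2)^2}4\Big\rfloor\Big\lfloor\frac d{r+1}\Big\rfloor .$$

## 4 Proof of Recovery

This section proves Theorem 1(a). Degenerate parameters can lower the cost of some points. We bound the total saving by a dimension count, and show that the remaining points of one cluster lose more than is saved.

For $T\subseteq\{1,\dots,m\}$ let $S_T=\sum_{l\in T}S_l$. For almost all data, each $A_j$ has full row rank, and for all $T$,
$$\dim A_jS_T=\min(p_j,\dim S_T),\qquad y_j\in A_jS_T\ \Rightarrow\ \big(\dim S_T\ge p_j\ \text{ or }\ S_{k(j)}\subseteq S_T\big).\tag{2}$$
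In particular $y_j\ne0$.

Consider any sequence with $\lambda\to0$ and $\mathcal E\le O(1)$; this includes the sequences in the theorem. We pass to subsequences freely, since a violation of any conclusion would persist along a subsequence. Constants in $\lesssim$ and $O(\cdot)$ do not depend on the position in the sequence. Matrices are compared in the semidefinite order, and $\sigma_s$ denotes the $s$-th largest eigenvalue. We drop the index $j$ when discussing one point, and write $k=k(j)$.

Put $Q_j=1+q_j$. Since $e_j\ge q_j+t_j\log\lambda$, we have $Q_j=O(\log(1/\lambda))$. By Cauchy–Schwarz,
$$yy^\top\preceq q\,\Sigma.\tag{3}$$

### 4.1 A Frame for Each Point

Let $\Gamma_i^-$ be the truncation of $\Gamma_i$ to its $r+1$ leading eigenvectors. Call these $m(r+1)$ unit vectors, together with the standard basis vectors, the *atoms*. For a given point set
$$M=\lambda I+\Psi,\qquad M^-=\lambda I+\sum_iw_i\Gamma_i^-=\sum_\alpha f_\alpha f_\alpha^\top,$$
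where each $f_\alpha$ is a nonnegative multiple of an atom.

Apply Gram–Schmidt with pivoting (Businger & Golub, 1965). At step $s$, choose the $f_\alpha$ farthest from the span of the earlier choices. Let $\delta_s$ be its squared distance from that span and $v_s$ its normalized residual. Then $\delta_1\ge\dots\ge\delta_d>0$, and $\langle f_\alpha,v_s\rangle^2\le\delta_s$ for all $\alpha$ and $s$.

Let $\Delta=\sum_s\delta_sv_sv_s^\top$. In the basis $(v_s)$, every vector $\Delta^{-1/2}f_\alpha$ has entries in $[-1,1]$. The chosen ones form a triangular matrix with unit diagonal, which therefore has bounded inverse. Hence $M^-\asymp\Delta$. Also
$$0\preceq M-M^-\preceq\sum_iw_i\,\sigma_{r+1}(\Gamma_i)\,I\preceq m\,\sigma_{r+1}(M^-)\,I .$$
Since $t\le r$ and $A$ has full row rank, we obtain
$$\Delta\lesssim M\lesssim\Delta+\delta_{t+1}I,\qquad \delta_d\gtrsim\lambda,\qquad \Sigma\asymp AMA^\top.\tag{4}$$

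Let $F_s=\operatorname{span}(v_1,\dots,v_s)$. Testing (3) against vectors orthogonal to $AF_{s-1}$ and using (4) gives
$$\operatorname{dist}(y,AF_{s-1})^2\lesssim q\,\delta_s\qquad(1\le s\le t+1).\tag{5}$$

We also record how $F_t$ deviates from the true subspace. Using the operator norm, put
$$h=\|(I-P_{F_t})P_k\|,\qquad H=(I-P_{F_t})P_k/h,$$
with $H=0$ if $h=0$. The *frame* of the point is $(v_1,\dots,v_{t+1},H)$.

### 4.2 Counting Exceptional Points

The atoms range over a product of spheres of dimension
$$N=m(r+1)(d-1).$$
Once the first $t_j+1$ pivots of every point are specified, the list of all frames is a semialgebraic function of the atoms. There are finitely many choices of pivots. Let $\mathcal Z$ be the closure of the union of the images of these functions.

We use two standard facts (Bochnak et al., 1998). Semialgebraic maps and closures do not increase dimension. Also, the dimension of a semialgebraic set is at most that of a projection of it plus the largest dimension of a fiber.

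Thus $\mathcal Z$ is a compact semialgebraic set of dimension at most $N$, and it does not depend on the data. In each of its frames the $v_s$ are orthonormal, $H=(I-P_{F_t})HP_k$, and $\|H\|\in\{0,1\}$.

Given an element of $\mathcal Z$ and a data point, let $s$ be the least positive index below $t$ for which $Av_1,\dots,Av_s,y$ are dependent. Put $s=t$ if there is none. The *defect* of the point is $g=t-s$. The point is *regular* if all of the following hold:

- $g=0$;
- $Av_1,\dots,Av_{t+1}$ are independent;
- either $H=0$, or $Av_1,\dots,Av_t,AHx$ are independent.

**Lemma 1.** *For almost all data and every element of $\mathcal Z$, at most $N$ points are irregular, and $\sum_jg_j\le N$.*

*Proof.* Put $\beta=0$ for a regular point and $\beta=\max(g,1)$ otherwise. Fix an element of $\mathcal Z$. We claim that the pairs $(A,x)$ with a given value of $\beta$ have codimension at least $\beta$.

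Suppose $g\ge1$. One possibility is $x\in F_s\cap S_k$, which has codimension at least $t-s=g$. Otherwise $A$ drops rank on the $(s+1)$-dimensional space $F_s+\mathbb Rx$, which has codimension $p-s>g$.

Each of the other two regularity conditions fails only on a proper algebraic set. Indeed $p\ge t+1$, and if $H\neq0$ then $Hx$ is generically a nonzero vector orthogonal to $F_t$. This proves the claim.

Codimensions add over the points. Hence the set of pairs (element of $\mathcal Z$, data set) with $\sum_j\beta_j>N$ has dimension smaller than that of the data space. Its projection to the data space is a null set. ∎

Fix data satisfying (2) and Lemma 1. Pass to a subsequence along which all frames converge, and define defects and regularity using the limit. Vectors that are independent in the limit are eventually uniformly independent along the sequence.

**Lemma 2.** *Every point satisfies*
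$$\sigma_{t-g}(\Sigma)\gtrsim1/Q.\tag{6}$$
*For a regular point, let $E=\exp(e)$. Then $E\gtrsim1$, $\operatorname{tr}\Psi\lesssim E$, and $z^\top\Psi z\lesssim E\lambda$ for unit $z\perp S_k$. If also $E^2\lambda\to0$, then $z^\top\Psi z\gtrsim1/E$ for unit $z\in S_k$.*

*Proof.* Let $s=t-g$. The vectors $Av_1,\dots,Av_{s-1},y$ are uniformly independent, so (5) gives $\delta_s\gtrsim1/Q$. By (3) and (4),
$$\Sigma\gtrsim Q^{-1}\Big(yy^\top+\sum_{l<s}Av_lv_l^\top A^\top\Big),$$
which proves (6).

Now let the point be regular. Then $\delta_t\gtrsim1/Q$, and $\sigma_l(\Sigma)\gtrsim\delta_l$ for $l\le t+1$. Therefore
$$E\gtrsim \exp(q)\,\delta_1\cdots\delta_t\,\frac{\delta_{t+1}}\lambda\gtrsim \exp(q)\,Q^{-t}\,(Q\delta_1)\frac{\delta_{t+1}}\lambda\gtrsim Q\cdot(Q\delta_1)\cdot\frac{\delta_{t+1}}{\lambda}.$$
Each of the last three factors is $\gtrsim1$. In particular $E\gtrsim Q\ge1$ and $\operatorname{tr}\Psi\lesssim\delta_1\lesssim E$.

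Since $y=AP_{F_t}x+hAHx$, regularity and (5) give $h^2\lesssim Q\delta_{t+1}\lesssim E\lambda$. The spaces $F_t$ and $S_k$ have equal dimension, so a unit $z\perp S_k$ has $\|P_{F_t}z\|\le h$. Hence
$$z^\top Mz\lesssim\delta_1h^2+\delta_{t+1}\lesssim(Q\delta_1)\delta_{t+1}\lesssim E\lambda .$$
For unit $z\in S_k$ we have $z^\top Mz\gtrsim\delta_t(1-h^2)$. If $E^2\lambda\to0$, this is $\gtrsim1/E$, and subtracting $\lambda=o(1/E)$ gives the last claim. ∎

### 4.3 Losses Outweigh Savings

In each cluster $k$, choose a regular point $j_k$ of least excess. Put
$$K=\max_k\exp(e_{j_k})\gtrsim1 .$$
Passing to a subsequence, either $K^4\lambda\gtrsim1$ or $K^4\lambda\to0$. In the second case, rigidity locates the components.

**Lemma 3.** *If $K^4\lambda\to0$, then after relabeling, for every $l$,*
$$z^\top\Gamma_lz\lesssim K^2\lambda\|z\|^2\quad(z\perp S_l),\qquad K^{-2}P_l\lesssim\Gamma_l+K^2\lambda I.\tag{7}$$
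*Consequently, for every point and every nonempty $T$, with $\rho=\dim AS_T$,*
$$\sigma_\rho(\Sigma)\gtrsim K^{-2}\min_{l\in T}w_l.\tag{8}$$

*Proof.* We may assume that each $Kw_{ij_k}$ either tends to zero or is bounded away from zero. Let $B_i$ be the set of $k$ for which the latter holds. Put $V_i=\bigcap_{k\in B_i}S_k$, with the empty intersection equal to $\mathbb R^d$.

For $k\in B_i$, Lemma 2 gives $z^\top\Gamma_iz\lesssim K^2\lambda\|z\|^2$ on $S_k^\perp$. Since $z\mapsto\|\Gamma_i^{1/2}z\|$ is a seminorm, the same bound holds on $\sum_{k\in B_i}S_k^\perp=V_i^\perp$.

Suppose that a unit $z\in S_k$ were orthogonal to every $V_i$ with $k\in B_i$. Lemma 2 would give
$$1/K\lesssim z^\top\Psi_{j_k}z\le O(K^3\lambda)+o(1/K)=o(1/K),$$
a contradiction. So $(V_i)$ is a generating family. By rigidity we may relabel so that $V_k=S_k$. As no true subspace contains another, $B_k=\{k\}$.

For unit $z\in S_k$ we now have $1/K\lesssim w_{kj_k}z^\top\Gamma_kz+o(1/K)$. Since $w_{kj_k}\lesssim K$, it follows that $z^\top\Gamma_kz\gtrsim K^{-2}$. The triangle inequality for the seminorm then gives the second part of (7).

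To obtain (8), sum that inequality over $T$, multiply by $A$ and $A^\top$, and compare $\rho$-th eigenvalues, using $K^2\lambda=o(K^{-2})$. ∎

**Lemma 4.** *Every point satisfies*
$$e_j\ge q_j-t_j\log Q_j-4g_j\log K-O(1).\tag{9}$$

*Proof.* All eigenvalues of $\Sigma$ are at least $\lambda$. So it suffices to show that the product of the $t$ largest is $\gtrsim Q^{-t}K^{-4g}$. If $K^4\lambda\gtrsim1$, this follows from (6).

Assume then that $K^4\lambda\to0$. Passing to a subsequence, let $T$ be the set of $l$ with $Qw_l\gtrsim1$, where $Qw_l\to0$ for the others.

*Case 1: $y\in AS_T$.* By (2), $\dim AS_T\ge t$, so (8) gives $\sigma_t(\Sigma)\gtrsim1/(QK^2)$. Together with (6), this makes the product $\gtrsim Q^{-t}K^{-2g}$.

*Case 2: $y\notin AS_T$.* Fix $\xi\perp AS_T$ with $\xi^\top y\ne0$. By (3) and (7),
$$1/Q\lesssim\xi^\top\Sigma\xi\lesssim\lambda+o(1/Q)+K^2\lambda\sum_{l\in T}w_l .$$
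Since $Q\lambda\to0$, some $l\in T$ has
$$w_l\gtrsim1/(QK^2\lambda).\tag{10}$$
Applying (8) to $\{l\}$ gives $\sigma_b(\Sigma)\gtrsim1/(QK^4\lambda)$.

Let $g'=\min(g,t-b)$. The hypothesis $r\le2b$ gives $g'\le b\le t-g'$. The $t-g'$ largest eigenvalues are all $\gtrsim1/Q$, and the first $g'$ of them are $\gtrsim1/(QK^4\lambda)$. Each of the following $g'$ eigenvalues is at least $\lambda$. The powers of $\lambda$ cancel, and the product is $\gtrsim Q^{-t}K^{-4g'}\gtrsim Q^{-t}K^{-4g}$. ∎

### 4.4 Completing the Proof

In the cluster that attains the maximum defining $K$, every regular point has excess at least $\log K$. Apply (9) to all other points, noting that $q-t\log(1+q)$ is bounded below. By Lemma 1,
$$O(1)\ge\mathcal E\ge\big(\min_kn_k-N-4N\big)\log K-O(1).$$
Since $\min_kn_k>5N$, we conclude that $K\asymp1$. Thus Lemma 3 applies, and every limit of $\Gamma_k$ has range $S_k$. By (9) and the upper bound on $\mathcal E$, every $e_j$ and every $q_j$ is bounded.

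Case 2 is now impossible. For the index $l$ in (10) we have $y\notin AS_l$, so $\dim AS_l=d_l$ by (2). Then (8) gives $\sigma_{d_l}(\Sigma)\gtrsim1/\lambda$. Also, (3) and (7) give $\Sigma\gtrsim AP_lA^\top+yy^\top$, so $\sigma_{d_l+1}(\Sigma)\gtrsim1$. These bounds would force
$$e\ge(2d_l+1-t)\log(1/\lambda)-O(1)\to\infty .$$

So every point is in Case 1. With $\rho=\dim AS_T\ge t$, inequality (8) gives $e\ge(\rho-t)\log(1/\lambda)-O(1)$. Hence $\rho=t$. By (2), $S_T=S_k$, and so $T=\{k\}$.

Thus $w_k\gtrsim1$. The bound $\sigma_t(\Sigma)\gtrsim w_k$ and the boundedness of $e$ show that $w_k\lesssim1$. For $l\ne k$, applying (8) to $\{k,l\}$ gives $\sigma_{t+1}(\Sigma)\gtrsim w_l$, whence $w_l\lesssim\lambda$.

Finally, $\hat x=\Psi^{1/2}a$, where $a=\Psi^{1/2}A^\top\Sigma^{-1}y$ satisfies $\|a\|^2\le q$. By (7) and the weight bounds, $\operatorname{dist}(\hat x,S_k)\lesssim\sqrt\lambda$. Moreover
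$$\|y-A\hat x\|^2=\lambda^2\|\Sigma^{-1}y\|^2\le\lambda q .$$
Since $A$ is injective on $S_k$, we get $\|\hat x-x\|\lesssim\sqrt\lambda$. This proves Theorem 1(a). ∎

**Remark.** The hypothesis $r\le2b$ was used only in Case 2. If the weights are capped by a fixed positive constant, (10) cannot hold, because $QK^2\lambda\to0$. For the capped cost, rigidity and the stated sample size therefore suffice.

## 5 Proofs of Sharpness

In this section the points are nonzero and each $A_j$ is injective on $S_{k(j)}$. In constructions we omit the trace normalization, which the weights absorb.

### 5.1 The Cost of a Correct Clustering

Let $\operatorname{pdet}$ denote the product of the nonzero eigenvalues. For $\Psi$ with range $S_{k(j)}$, define
$$\phi_j(\Psi)=x_j^\top\Psi^\dagger x_j+\log\operatorname{pdet}\Psi+\kappa_j,\qquad\kappa_j=\log\operatorname{pdet}(A_jP_{k(j)}A_j^\top).$$
This equals $y_j^\top(A_j\Psi A_j^\top)^\dagger y_j+\log\operatorname{pdet}(A_j\Psi A_j^\top)$.

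If $\Psi_j=\Psi$ is fixed, then $e_j\to\phi_j(\Psi)$. If only $\Psi_j\to\Psi$, then $\liminf e_j\ge\phi_j(\Psi)$. This is because the leading rank-$t_j$ part of $\Sigma_j$ converges, while the other eigenvalues are at least $\lambda$.

Let $\mathcal E_{\rm hard}$ be the infimum of $\sum_j\phi_j(\Psi_j)$ over subspace optimal solutions. It follows that the cost fails if
$$\inf\mathcal E\to-\infty\qquad\text{or}\qquad\limsup_{\lambda\to0}\ \inf\mathcal E<\mathcal E_{\rm hard}.\tag{11}$$

Optimizing a single weight gives
$$\min_w\phi_j(w\Gamma)=\kappa_j+t_j-t_j\log t_j+t_j\log(x_j^\top\Gamma^\dagger x_j)+\log\operatorname{pdet}\Gamma.\tag{12}$$

Suppose $n_k\ge d_k$. Order each cluster cyclically, and let $J$ range over its $n_k$ windows of $d_k$ consecutive points, with data matrices $X_J$. Hadamard's inequality gives
$$|X_J^\top X_J|\le\operatorname{pdet}\Gamma\cdot\prod_{j\in J}x_j^\top\Gamma^\dagger x_j .$$
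Taking logarithms and summing over the windows of all clusters,
$$\mathcal E_{\rm hard}\ge\mathcal E_0:=\sum_j(\kappa_j+t_j-t_j\log t_j)+\sum_J\log|X_J^\top X_J|.\tag{13}$$
The function $\mathcal E_0$ is finite and continuous wherever every window is linearly independent.

### 5.2 Blending

For a generating family $(U_i)$, put $C_k=\sum_{i:\,U_i\subseteq S_k}P_{U_i}$. This matrix has range $S_k$, and it is available as a covariance when $\Gamma_i=P_{U_i}$.

*Proof of Theorem 1(b) for non-rigid arrangements.* Some generating family omits some $S_k$. Then $S_k$ properly contains a nonzero member, say $U_1$. Choose data with independent windows in which one point $x_j=u$ of cluster $k$ lies in $U_1$.

Give this point the covariance $P_{U_1}+\epsilon C_k$, and give every other point the matrix $C_l$ of its own cluster. As $\epsilon\to0$,
$$\phi_j(P_{U_1}+\epsilon C_k)\le\|u\|^2+(d_k-\dim U_1)\log\epsilon+O(1)\to-\infty.\tag{14}$$
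Fix $\epsilon$ so that the total limiting excess is below $\mathcal E_0$. By continuity this remains true for nearby data, and (11) applies. ∎

*Proof of Proposition 1.* Use the same family and the same matrices $C_k$. Within a cluster, the minimizer over $\Gamma$ of the sum of (12) is Tyler's estimator. For independent samples from a centered Gaussian, it converges almost surely, up to scale, to the covariance (Tyler, 1987a,b).

Expression (12) is invariant under scaling $\Gamma$, and its change as $\Gamma\to C_k$ tends to zero uniformly in $x_j$. Hence, almost surely,
$$\mathcal E_{\rm hard}=\sum_j\min_w\phi_j(wC_{k(j)})+o(n_0).$$

The components $P_{U_i}$ can match every term of this sum. By (14), continuity and scaling, they improve a term by at least $1$ whenever the point lies in a certain open cone around $u$ in $S_k$. This cone does not depend on $A_j$, since $\kappa_j$ cancels, and it has positive probability. The law of large numbers and (11) finish the proof. ∎

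### 5.3 Hiding a Point

Take any generating family and a point $j$ with $t_j\ge a:=\dim U_1$. Let $R=\|x_j\|$, and set
$$\Gamma_1=P_{U_1}+\lambda x_jx_j^\top/R^2,\qquad\Gamma_i=P_{U_i}\quad(i>1).$$
Every other point can use a covariance between $C_l$ and $C_l+\lambda I$, where $l$ is its cluster. Its excess is then bounded.

Let point $j$ use $\Gamma_1$ alone, with weight $R^2/\lambda$. Then
$$\Sigma_j=\lambda I+R^2\lambda^{-1}A_jP_{U_1}A_j^\top+y_jy_j^\top,$$
so $q_j\le1$. For small $\lambda$, the first $a$ eigenvalues are $O(R^2/\lambda)$, the next is $O(R^2)$, and the rest equal $\lambda$. Therefore
$$\inf\mathcal E\le(t_j-2a-1)\log\lambda+(a+1)\log R^2+O(1).\tag{15}$$
The constant is locally uniform in the data and does not change when $x_j$ is rescaled.

*Proof of Theorem 1(c) and the rest of (b).* Use the true subspaces as the generating family, with $a=b$ and $t_j=r$. If $r\ge2b+2$, the right side of (15) tends to $-\infty$, and (11) applies.

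If $r=2b+1$, start from data with independent windows and increase $R$. The bound (15) grows like $(b+1)\log R^2$. The bound (13) grows like $(2b+1)\log R^2$, since $x_j$ lies in $r$ windows. For large $R$, condition (11) therefore holds on a neighborhood of the data. ∎

### 5.4 Generic Arrangements

*Proof of Theorem 2.* (a) When $3r<2d$, generic triple intersections are zero, and pairwise intersections have dimension $\max(0,2r-d)<r/2$.

Given a generating family, let $\nu_i$ be the number of true subspaces containing $U_i$. Then $\nu_i\dim U_i\le r$, with equality only if $U_i$ is a true subspace. Generating all $m$ subspaces requires $\sum_i\nu_i\dim U_i\ge mr$. So every $U_i$ is a true subspace, and each true subspace must occur.

(b) When $3r\ge2d$, the spaces $S_1^\perp,S_2^\perp,S_3^\perp$ are generically independent. Extend their bases to a basis of $\mathbb R^d$ and pass to the dual basis. This gives
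$$\mathbb R^d=D_0\oplus D_1\oplus D_2\oplus D_3,$$
where $\dim D_k=d-r$ and $S_k=\bigoplus_{l\ne k}D_l$ for $k=1,2,3$. Put
$$U_1=D_1,\qquad U_2=D_0+D_2,\qquad U_3=D_0+D_3,\qquad U_k=S_k\quad(k>3).$$
Then $S_1=U_2+U_3$, $S_2=U_1+U_3$ and $S_3=U_1+U_2$. Since $\dim U_1<r$, the arrangement is not rigid.

(c) Apply (15) to this family, with $a=d-r$. The coefficient of $\log\lambda$ is $3r-2d-1\ge1$, so $\inf\mathcal E\to-\infty$.

On the other hand, suppose that the $\Gamma_i$ converge to matrices whose ranges are the true subspaces, with arbitrary weights. Let $\omega_j=\lambda+\max_iw_{ij}$. Then $\sigma_1(\Sigma_j)\asymp\sigma_r(\Sigma_j)\asymp\omega_j$. Hence, for some $c>0$,
$$e_j\ge c/\omega_j+r\log\omega_j-O(1).$$
This is bounded below, so the sequence is not minimizing. ∎

### 5.5 Sample Size

*Proof of Theorem 3.* Choose generic subspaces $U_1,\dots,U_{m+1}$, of dimension $1$ for odd indices and $r-1$ for even indices. Let $S_k=U_k\oplus U_{k+1}$. Since $d\ge2r$, we have $S_k\cap S_{k+1}=U_{k+1}$, and all other pairwise intersections are zero.

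We first check rigidity. Given a generating family, call a nonzero member *private* if it lies in exactly one $S_k$. Let $G$ be the set of $k$ for which $S_k$ contains no private member. Each $k\in G$ satisfies $1<k<m$, and requires a nonzero member inside each of $U_k$ and $U_{k+1}$.

If $G\neq\emptyset$, this accounts for at least $|G|+1$ shared members. There are also at least $m-|G|$ private members, which is too many. So $G=\emptyset$. Each $S_k$ then contains exactly one member, and equals it.

Now take $\Gamma_i=P_{U_i}$ for $i<m$, and $\Gamma_m=I$. The first $m-2$ clusters can be fitted with bounded excess. The $2n_0$ points of the last two clusters use $\Gamma_m$, with excess $\log(1/\lambda)+O(1)$ each.

Let $s=\lfloor(r-2)/2\rfloor$. To each of the $\lfloor m/2\rfloor$ rank-one components, add $s$ terms of the form $\lambda zz^\top$. For almost all data, one vector $z$ can solve $A_jz=y_j$ for any prescribed $\lfloor d/(r+1)\rfloor$ points. In this way we can store
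$$\ell=\min\Big\{(m-2)n_0,\ \lfloor m/2\rfloor\, s\,\lfloor d/(r+1)\rfloor\Big\}$$
points from the first $m-2$ clusters.

A stored point uses the component that stores it, with weight $1/\lambda$. As in (15), its excess is at most $(r-2-s)\log\lambda+O(1)$. Thus
$$\inf\mathcal E\le\big(\ell(r-2-s)-2n_0\big)\log\lambda+O(1).$$
We have $m-2\ge3$ and $s(r-2-s)=\lfloor(r-2)^2/4\rfloor$, so the hypothesis makes the coefficient positive. Condition (11) applies. ∎

## 6 Conclusions

In the zero-noise limit, the twisted likelihood departs from clustering in exactly two ways. It can assemble the subspaces from shared pieces, and it can hide points of a large subspace inside a small component. Rigidity rules out the first, and $r\le2b$ rules out the second. Capping the weights removes the need for the dimension condition.

Our results concern global minimizers as $\lambda\to0$ with the data fixed, and they do not describe which solution EM reaches. The recovery guarantee covers generic twists and full observations, but not coordinate masks. In the boundary cases $r=2b+1$ and $3r\in\{2d,2d+1\}$ we proved failure on an open set, without determining how likely it is.
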